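# Which comparabilities preserve the theory of functional dependencies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nourine, Petit and Vilmin replace equality on an attribute by a symmetric comparability function onto a finite lattice. Functional dependencies (FDs) then become abstract FDs. We ask which comparabilities keep the three basic facts of the classical theory: complete axioms, tractable implication and Armstrong relations. We answer for every fixed comparability, or fixed finite family of them, on schemes with arbitrarily many attributes. The extended Armstrong axioms are complete if and only if one of two conditions on self-comparisons holds. Implication is in P if the comparability follows one of six explicit patterns, and it is coNP-complete otherwise. The three-valued comparison of SQL is on the hard side. Finally, every set of abstract FDs has a relation satisfying exactly its derivable consequences if and only if the comparability realizes a template of one of four shapes. For real numbers compared with distance thresholds $0<\theta_1<\dots<\theta_k$, this happens exactly when $\theta_k<2\theta_1$.

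## 1 Introduction

When a domain expert redefines equality, what does the database designer lose? With ordinary equality on infinite domains, the designer has three guarantees. Armstrong's axioms derive all consequences of a set of FDs. These consequences can be tested in polynomial time. A single example table, an Armstrong relation, satisfies them and nothing else [Arm74, BDFS84].

Nourine, Petit and Vilmin [NPV] let the expert declare, for each attribute, a function that compares two values and returns an element of a lattice. They introduce abstract FDs for this setting. They show that the extended Armstrong axioms are complete when the functions are reflexive, and they give a non-reflexive function for which completeness fails. They leave the complexity of implication without reflexivity unsettled. They also attach a meet-sublattice to every relation, without asking which meet-sublattices arise.

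In their framework the function is declared once and then used for all dependencies. We therefore fix it and ask which of the three guarantees survive. To our knowledge, this classification question has not been considered.

**Contributions.** Our results concern all schemes built from a fixed comparability. They extend to fixed finite families by Proposition 1.

- We characterize the comparabilities for which the extended Armstrong axioms are complete (Theorem 2).
- We prove that implication is in P for comparabilities that follow one of six patterns, and coNP-complete for all others (Theorem 3). No pattern can be dropped. The SQL comparison of [NPV] follows none.
- We characterize the comparabilities for which every meet-sublattice containing the top comes from a relation (Theorem 4). The criterion becomes elementary for reflexive comparabilities on finite domains, and for distance thresholds in finite dimension (Corollaries 1 and 2).

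**Paper organization.** Section 2 illustrates the results and Section 3 fixes notation. Section 4 treats implication and Section 5 treats Armstrong relations. Sections 6 and 7 discuss related work and open questions. Two routine proofs are in the appendix.

## 2 Results in a nutshell

**Example 1 (Running example).** Here are four ways to compare measurements, with results in the chain $0<u<1$.

- $K_{\rm sql}$ returns $1$ on equal numbers, $0$ on distinct numbers, and $u$ whenever an argument is `null`.
- $K_{\rm mark}$ allows infinitely many marked nulls. It returns $1$ on equal numbers, $u$ on identical nulls, and $0$ otherwise.
- $K_{2,3}$ compares real numbers. It returns $1$ up to distance $2$, then $u$ up to distance $3$, and $0$ beyond.
- $K_{2,4}$ is the same with $3$ replaced by $4$.

An abstract FD $x\to y$ says that two tuples whose comparison is at least $x$ have a comparison at least $y$. It also applies to a tuple compared with itself. This produces consequences that the axioms miss.

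**Example 2 (Continued).** Let $A,B,C$ carry $K_{\rm sql}$, and consider
$$\langle0,1,0\rangle\to\langle1,0,0\rangle,\qquad \langle0,u,0\rangle\to\langle0,0,u\rangle,\qquad \langle1,0,0\rangle\to\langle0,0,u\rangle .$$
They imply $\langle u,0,0\rangle\to\langle0,0,u\rangle$. Indeed, if two tuples compare to $1$ on $A$, the third dependency applies. If they compare to $u$, one of them is null on $A$. The first dependency, applied to this tuple alone, makes it null on $B$. The second dependency then applies to the pair. The conclusion is not derivable, because $\langle u,0,0\rangle$ satisfies the three premises.

Case distinctions of this kind make implication hard for $K_{\rm sql}$. The other three comparabilities fare differently, as Table 1 shows.

| | Armstrong relations | Complete axioms | Implication |
|---|---|---|---|
| $K_{2,3}$ | yes | yes | P |
| $K_{2,4}$ | no | yes | P |
| $K_{\rm mark}$ | no | no | P |
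| $K_{\rm sql}$ | no | no | coNP-complete |

*Table 1: The guarantees kept in the running example.*

## 3 Preliminaries

**Comparabilities.** We follow [NPV]. A *comparability* is a triple $K=(D,f,L)$, where $L$ is a finite lattice with bottom $0$ and top $1\ne0$, and $f\colon D\times D\to L$ is symmetric and surjective. The domain $D$ may be infinite. We call $K$ *reflexive* if $f(p,p)=1$ for all $p\in D$.

A *scheme over $K$* is a finite set $R$ of attributes, each carrying $K$. A *relation* is a finite set $r\subseteq D^R$. Two tuples are compared attribute-wise, which gives an *abstract tuple* $f(s,t)\in L^R$. We put $f(r)=\{f(s,t)\mid s,t\in r\}$, where $s=t$ is allowed.

Let $\mathrm{Sub}(L^R)$ be the family of subsets of $L^R$ that contain the top and are closed under meets. The *abstract lattice* $L_r\in\mathrm{Sub}(L^R)$ of $r$ consists of the meets of subsets of $f(r)$. The empty meet is the top.

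**Abstract FDs.** An abstract FD is an expression $x\to y$ with $x,y\in L^R$. An abstract tuple $w$ satisfies it if $x\le w$ implies $y\le w$. For a set $\Sigma$ of abstract FDs, $L_\Sigma\in\mathrm{Sub}(L^R)$ is the set of abstract tuples satisfying $\Sigma$, and $\phi_\Sigma(x)$ is its least element above $x$. A relation $r$ satisfies $\Sigma$ if $f(r)\subseteq L_\Sigma$. We write $\Sigma\models x\to y$ if every relation satisfying $\Sigma$ satisfies $x\to y$.

The *extended Armstrong axioms* give $x\to y$ whenever $y\le x$, infer $x\vee z\to y\vee z$ from $x\to y$, and include transitivity. They are sound, and we write $\vdash$ for derivability. We use the following facts [Day92, NPV].

- Every member of $\mathrm{Sub}(L^R)$ equals $L_\Sigma$ for some $\Sigma$.
- We have $\Sigma\vdash x\to y$ if and only if $y\le\phi_\Sigma(x)$.
- The closure $\phi_\Sigma(x)$ is computable in polynomial time.

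We call $K$ *complete* if $\models$ and $\vdash$ agree on all schemes over $K$. An *Armstrong relation* for $\Sigma$ satisfies exactly the abstract FDs derivable from $\Sigma$. Equivalently, $L_r=L_\Sigma$. We say that $K$ *has Armstrong relations* if every $\Sigma$ on every scheme over $K$ has one. This implies completeness. For complete $K$, and in particular for reflexive $K$, it is the usual notion defined with $\models$.

> **Implication over $K$ (IMP($K$))**
> *Input:* A scheme $R$ over $K$, a set $\Sigma$ of abstract FDs and an abstract FD $x\to y$.
> *Question:* Does $\Sigma\models x\to y$ hold?

Schemes that mix several comparabilities reduce to this setting. Patterns and templates are defined in Sections 4 and 5.

**Proposition 1.** *Let $K$ be the componentwise product of $K_1,\dots,K_n$, and consider the schemes in which each attribute carries some $K_i$.*

1. *The axioms are complete on all these schemes if and only if $K$ is complete. The same holds for the existence of Armstrong relations.*
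2. *Implication on these schemes is polynomially equivalent to IMP($K$).*
3. *$K$ follows a pattern, or realizes a template, if and only if every $K_i$ does.*

**Constraint satisfaction.** Let $\mathbb B$ be a finite relational structure. The problem CSP($\mathbb B$) asks whether a conjunction of atoms over its relations is satisfiable in $\mathbb B$. A *polymorphism* is an operation that preserves every relation of $\mathbb B$ when applied coordinatewise. It is *cyclic* if it is invariant under cyclic shifts of its arguments. We use the following result of Bulatov, Jeavons and Krokhin and of Barto and Kozik.

**Theorem 1** ([BJK05]; [BK12, Theorems 1.4 and 4.1]). *Let $\mathbb B$ be a finite structure with finitely many relations, including all singletons. Let $\ell$ be a prime larger than the size of its domain. If $\mathbb B$ has no cyclic polymorphism of arity $\ell$, then CSP($\mathbb B$) is NP-complete.*

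## 4 Implication of abstract functional dependencies

We first show that implication depends only on a finite invariant of $K$. We then use this invariant to settle completeness and complexity.

### 4.1 Profiles and completeness

**Definition 1 (profile).** The set of *profiles* of $K$ is
$$T=\{(f(p,p),\,f(p,q),\,f(q,q))\mid p,q\in D\}\subseteq L^3 .$$

The set $T$ is closed under the mirror map $(\tau_1,\tau_2,\tau_3)\mapsto(\tau_3,\tau_2,\tau_1)$. A map $\mu\colon R\to T$ has three *rows* $\mu_1,\mu_2,\mu_3\in L^R$. It is a *countermodel* for $\Sigma$ and $x\to y$ if its rows lie in $L_\Sigma$, $x\le\mu_2$ and $y\not\le\mu_2$.

**Lemma 1.** *We have $\Sigma\not\models x\to y$ if and only if there is a countermodel. In particular, IMP($K$) is in coNP.*

*Proof.* If $r$ satisfies $\Sigma$ and $s,t\in r$ violate $x\to y$, take the rows $f(s,s),f(s,t),f(t,t)$. Conversely, given $\mu$, choose for each attribute $A$ two values $s[A],t[A]$ with profile $\mu(A)$. Then $\{s,t\}$ satisfies $\Sigma$ and violates $x\to y$. ∎

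**Theorem 2.** *$K$ is complete if and only if $(1,a,1)\in T$ for all $a\in L$, or $(a,a,a)\in T$ for all $a\in L$.*

*Proof.* We start with the if part. Suppose that $\Sigma\nvdash x\to y$, and let $z=\phi_\Sigma(x)$. Then the rows $(1,z,1)$ or the rows $(z,z,z)$ form a countermodel.

For the only if part, take one attribute for each $a\in L$ and put $z[a]=a$. Choose $\Sigma$ with $L_\Sigma=\{z,1\}$. Since $z\to1$ is not derivable, it has a countermodel $\mu$. Necessarily $\mu_2=z$ and $\mu_1,\mu_3\in\{z,1\}$. If $\mu_1=\mu_3=1$, the first condition holds. Otherwise every $a\in L$ has the form $f(p,p)$, which is the second condition. ∎

### 4.2 A dichotomy

Let $S\subseteq L\times L$ be the closure under binary meets of
$$\{(\tau_1\wedge\tau_3,\ \tau_2)\mid\tau\in T\}.$$

**Definition 2 (pattern).** A *pattern* is a pair $(\alpha,\beta)$ of terms among $1,\ z,\ d,\ d\wedge z$. The comparability $K$ *follows* it if
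$$(\alpha(d,z),\ z,\ \beta(d,z))\in T\quad\text{for all }(d,z)\in S .$$

We single out six patterns:
$$\begin{aligned}P_1&=(1,1),& P_2&=(z,z),& P_3&=(1,d),\\ P_4&=(d,d),& P_5&=(1,d\wedge z),& P_6&=(d\wedge z,d\wedge z).\end{aligned}$$
Every element of $L$ is the second component of a pair in $S$. Hence Theorem 2 says that $K$ is complete exactly when it follows $P_1$ or $P_2$.

**Theorem 3.** *If $K$ follows one of $P_1,\dots,P_6$, then IMP($K$) is in P. Otherwise, IMP($K$) is coNP-complete.*

**Example 3 (Continued).** For $K_{\rm sql}$, the set $S$ contains $(1,0)$ and $(u,u)$, hence also $(u,0)$. The only profile with middle entry $0$ is $(1,0,1)$, so only $P_1$ can hold at $(u,0)$. But $(1,u,1)\notin T$, so implication is coNP-complete. The same applies to the waist-size comparability of [NPV], which has the same profiles.

For $K_{\rm mark}$, we have $S=\{(1,1),(1,0),(u,u),(u,0)\}$, and $P_4$ holds. Neither $(1,u,1)$ nor $(0,0,0)$ is a profile. Thus implication is polynomial although the axioms are incomplete.

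**Proposition 2.** *For each $i$, some comparability follows $P_i$ and none of the other five patterns. Moreover, there are two complete comparabilities with $L=\{0,1\}$ such that implication is coNP-complete on the schemes that mix them.*

We now prove Theorem 3. The first lemma reduces all patterns to our six.

**Lemma 2.** *If $K$ follows a pattern, it follows one of $P_1,\dots,P_6$.*

*Proof.* By mirror symmetry, the order of $\alpha$ and $\beta$ is irrelevant. If one of them is $z$, every element of $L$ is a self-comparison, so $P_2$ holds. The only remaining pattern outside the list is $(d,d\wedge z)$. Suppose it holds and let $(d,z)\in S$. Then $(d,z,d\wedge z)\in T$, so $(d\wedge z,z)\in S$. Applying the pattern to this pair gives $(d\wedge z,z,d\wedge z)\in T$. Hence $P_6$ holds. ∎

#### 4.2.1 The tractable side

**Lemma 3.** *If $K$ follows a pattern $(\alpha,\beta)$, then IMP($K$) is in P.*

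*Proof.* Call a pair $(d,z)\in L_\Sigma\times L_\Sigma$ *admissible* if $x\le z$ and $(d[A],z[A])\in S$ for every attribute $A$. A countermodel $\mu$ gives the admissible pair $(\mu_1\wedge\mu_3,\mu_2)$. Conversely, an admissible pair with $y\not\le z$ gives the countermodel with rows $\alpha(d,z),z,\beta(d,z)$. These rows lie in $L_\Sigma$ because they are meets of subsets of $\{d,z\}$. So we must decide whether some admissible pair has $y\not\le z$.

Start from $(d,z)=(0,x)$ and repeat the following steps until nothing changes.

1. Replace $d$ and $z$ by $\phi_\Sigma(d)$ and $\phi_\Sigma(z)$.
2. For each $A$, replace $(d[A],z[A])$ by the meet of the elements of $S$ above it. If there are none, stop.

The current pair stays below every admissible pair, and it can increase at most $2|R||L|$ times. If the procedure stops in step 2, there is no admissible pair and the implication holds. Otherwise, as $S$ is closed under meets, it ends with the least admissible pair. The implication then holds if and only if $y\le z$. ∎

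#### 4.2.2 The hard side

Call $K$ *split* if $f(p,q)=f(p,p)\wedge f(q,q)$ for all $p,q\in D$. This case needs its own reduction.

**Lemma 4.** *If $K$ is split and follows no pattern, then IMP($K$) is coNP-hard.*

*Proof.* Let $\Delta=\{f(p,p)\mid p\in D\}$. If $\Delta$ were closed under meets, surjectivity would give $\Delta=L$, and $P_2$ would hold. So there are $a,b\in\Delta$ with $a\wedge b\notin\Delta$. These two elements are incomparable.

Consider a 3-CNF in which no clause contains a variable together with its negation. Take one attribute for each variable, and one more attribute $G$. Let $y$ be $1$ on $G$ and $0$ elsewhere. For a clause $\Gamma$, let $x_\Gamma$ be $b$ on its positive variables, $a$ on its negative variables, and $0$ elsewhere. Let $\Sigma$ contain all $x_\Gamma\to y$. For each variable $v$, add abstract FDs expressing $w[v]\in\{a\wedge b,a,b,1\}$. We claim that the formula is satisfiable if and only if $\Sigma\not\models0\to y$.

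Given a satisfying assignment, take one tuple whose self-comparison $w$ is $a$ on $G$ and on the true variables, and $b$ on the false ones. No $x_\Gamma$ is below $w$. So this tuple satisfies $\Sigma$ and violates $0\to y$.

Conversely, let $\mu$ be a countermodel. Since $\mu_2=\mu_1\wedge\mu_3$, one of the outer rows, say $w$, has $w[G]\neq1$. Its entries lie in $\Delta$, so $w[v]\in\{a,b,1\}$ for every variable $v$. Make $v$ true exactly when $w[v]=a$. For each clause $\Gamma$ we have $x_\Gamma\not\le w$. Hence $\Gamma$ has a positive variable with $w[v]=a$ or a negative variable with $w[v]=b$, and it is satisfied. ∎

For the remaining case we use operations on profiles. For $m\ge1$, regard $T^m$ as a set of attributes. For $i\le m$ and $k\le3$, define an abstract tuple $g^i_k$ by
$$g^i_k[(\tau^1,\dots,\tau^m)]=\tau^i_k .$$
Let $M_m$ be the set of meets of subsets of these $3m$ abstract tuples.

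A map $F\colon T^m\to T$ is a *meet operation* if its rows lie in $M_m$. In other words, each entry of $F(\tau^1,\dots,\tau^m)$ is the meet of a fixed set of entries of the arguments. Projections are meet operations, and meet operations are closed under composition.

Let $E$ be the set of unary meet operations $h$ with $h(\tau)_2=\tau_2$ for all $\tau\in T$. It contains the identity and is closed under composition. Fix $\varepsilon\in E$ whose image $C=\varepsilon(T)$ has minimum size, and fix a prime $\ell>|T|$.

Let $Q$ be the set of $\ell$-ary meet operations with values in $C$. We view $Q$ as a relation on $C$ whose coordinates are indexed by $T^\ell$. Let $\mathbb B$ be the structure on $C$ consisting of $Q$ and all singletons.

**Lemma 5.** *If $\mathbb B$ has a cyclic polymorphism of arity $\ell$, then $K$ follows a pattern.*

*Proof.* Let $\gamma$ be such a polymorphism. Each of the $\ell$ maps $(\tau^1,\dots,\tau^\ell)\mapsto\varepsilon(\tau^i)$ belongs to $Q$. Therefore so does
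$$F(\tau^1,\dots,\tau^\ell)=\gamma(\varepsilon(\tau^1),\dots,\varepsilon(\tau^\ell)).$$
Write the $j$-th entry of $F$ as $\bigwedge_{(i,k)\in I_j}\tau^i_k$, and let $J_j\subseteq\{1,2,3\}$ be the set of indices $k$ that occur. Since $F$ is cyclic, it equals the meet of its $\ell$ cyclic shifts. Hence
$$F(\tau^1,\dots,\tau^\ell)=e(\tau^1\wedge\dots\wedge\tau^\ell),\qquad\text{where }e(\rho)_j=\bigwedge_{k\in J_j}\rho_k\ \text{ for }\rho\in L^3 .$$
As $\gamma$ preserves singletons, $e(\tau)=F(\tau,\dots,\tau)=\varepsilon(\tau)$ for $\tau\in T$. In particular, $e(\tau)_2=\tau_2$.

Let $\rho$ be a meet of a nonempty set of profiles. Since $\ell>|T|$, it is a meet of $\ell$ profiles, with repetitions allowed, so $e(\rho)\in T$. Since $e$ commutes with meets, $e(\rho)_2=\rho_2$.

Now let $(d,z)\in S$. The triple $(d,z,d)$ is a meet of profiles and their mirrors. Thus $e(d,z,d)$ is a profile with middle entry $z$. Its outer entries are two terms among $1,z,d,d\wedge z$, determined by $J_1$ and $J_3$. So $K$ follows a pattern. ∎

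**Lemma 6.** *If $K$ is not split, then CSP($\mathbb B$) reduces in polynomial time to the complement of IMP($K$).*

*Proof.* We first define two abstract tuples on the attribute set $T$. Write $g_k=g^1_k$ and put $x=g_2$. Put $y=g_1\wedge g_3$ if $g_2\le g_1\wedge g_3$, and $y=1$ otherwise. We claim that
$$g_2\text{ is the only }w\in M_1\text{ with }x\le w\text{ and }y\not\le w.\tag{1}$$

We have $y\not\le g_2$. In the first case, this is because $K$ is not split. In the second, it is because $f$ takes the value $0$.

Now let $w=\bigwedge_{k\in J}g_k$ satisfy $w\ge g_2$. If $2\in J$, then $w=g_2$. Suppose that $2\notin J$. In the first case, $w\ge g_1\wedge g_3=y$. In the second, mirror symmetry gives both $g_2\not\le g_1$ and $g_2\not\le g_3$, so $J=\emptyset$ and $w=1=y$. This proves (1).

Consider an instance of CSP($\mathbb B$) with variable set $V$. The scheme consists of $V$ and one attribute $A_\tau$ for each $\tau\in T$. Let $\Sigma$ express the following conditions on an abstract tuple $w$:

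1. $(w[A_\tau])_{\tau\in T}\in M_1$;
2. $(w[v_\xi])_{\xi\in T^\ell}\in M_\ell$, for each constraint $(v_\xi)_{\xi\in T^\ell}\in Q$;
3. $w[v]=w[A_c]$, for each constraint $v\in\{c\}$.

Each condition involves a bounded number of attributes, holds for the top, and is preserved by meets. It is therefore expressed by a bounded number of abstract FDs. The target is $x\to y$, placed on the attributes $A_\tau$ and extended by $0$ on $V$.

A solution $V\to C$, extended by $A_\tau\mapsto\tau$, is a countermodel by (1).

Conversely, let $\mu$ be a countermodel and put $h(\tau)=\mu(A_\tau)$. Condition 1 and (1) give $h\in E$. Let $\pi=\varepsilon\circ h$. The operation $\pi\circ\varepsilon\in E$ has image $\pi(C)\subseteq C$. By minimality, $\pi$ permutes $C$, so $\pi^n$ is the identity on $C$ for some $n\ge1$. Put $\eta=\pi^{n-1}\circ\varepsilon$. This is a meet operation with values in $C$.

We check that $v\mapsto\eta(\mu(v))$ is a solution. For a constraint $(v_\xi)_\xi\in Q$, condition 2 says that $\xi\mapsto\mu(v_\xi)$ is a meet operation. Its composition with $\eta$ therefore belongs to $Q$. For a constraint $v\in\{c\}$, condition 3 gives $\eta(\mu(v))=\eta(h(c))=\pi^n(c)=c$. ∎

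*Proof of Theorem 3.* Lemma 3 gives the first statement. Suppose that $K$ follows none of the six patterns. By Lemma 2, it follows no pattern at all. If $K$ is split, Lemma 4 gives hardness. Otherwise, CSP($\mathbb B$) is NP-complete by Lemma 5 and Theorem 1, and Lemma 6 gives hardness. Membership in coNP is Lemma 1. ∎

## 5 Armstrong relations

An Armstrong relation must contain many counterexamples at once, and the comparisons between them must also satisfy $\Sigma$. Profiles no longer suffice to decide whether this is possible. We show that, if it is always possible, one of finitely many constructions always works.

### 5.1 Templates

For a list $a_1,\dots,a_m$ of elements of $L$, we write $\omega=a_1\wedge\dots\wedge a_m$.

**Definition 3 (template).** A *template* consists of one of the four shapes below and a choice of its parameters. The parameters are terms $\kappa,\kappa',\lambda,\lambda'\in\{1,\omega\}$ and $\delta,\delta'\in\{1,a_i,\omega\}$. Every shape has values $s_1,\dots,s_m$ with $f(s_i,s_i)=\delta$. The other comparisons are as follows, for $i<j$.

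- **Comb:** $f(s_i,s_j)=a_i$.
- **Star:** $f(s_i,s_j)=a_i\wedge a_j$.
- **Fan:** $f(s_i,s_j)=\kappa$. There is one more value $t$, with $f(t,t)=\kappa'$ and $f(s_i,t)=a_i$ for all $i$.
- **Ladder:** $f(s_i,s_j)=\kappa$. There are more values $t_1,\dots,t_m$, with $f(s_i,t_i)=a_i$ and $f(t_i,t_i)=\delta'$ for all $i$, and
$$f(t_i,t_j)=\kappa',\qquad f(s_i,t_j)=\lambda,\qquad f(t_i,s_j)=\lambda' .$$

We say that $K$ *realizes* the template if such values exist in $D$ for every $m\ge1$ and every list $a_1,\dots,a_m$. The values need not be distinct.

**Theorem 4.** *$K$ has Armstrong relations if and only if it realizes a template.*

The main step is a Ramsey argument. A *law* chooses, for $i<j$, a term in $\{1,a_i,a_j,a_i\wedge a_j,\omega\}$ for each of
$$f(s_i,s_j),\quad f(t_i,t_j),\quad f(s_i,t_j),\quad f(t_i,s_j).$$
It also chooses a term in $\{1,a_i,\omega\}$ for each of $f(s_i,s_i)$ and $f(t_i,t_i)$. The same choices apply to all indices. A law *works for $m$* if, for every list of length $m$, there are values $s_i,t_i\in D$ that obey it and satisfy $f(s_i,t_i)=a_i$.

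**Lemma 7.** *If $K$ has Armstrong relations, some law works for every $m$.*

*Proof.* Fix $m$. By Ramsey's theorem, choose $N$ such that every colouring of the 3-subsets of $\{1,\dots,N\}$ with $2^{108}$ colours has a monochromatic set of size $2m+3$.

Take $L^N$ as the set of attributes, and define $z_1,\dots,z_N$ by $z_k[b]=b_k$. Let $M$ be the set of meets of subsets of the $z_k$, and let $r$ be a relation with $L_r=M$. We have $z_k\neq1$, and the only element of $M$ strictly above $z_k$ is the top. Hence $z_k\in f(r)$. Choose $\mathbf s_k,\mathbf t_k\in r$ with $f(\mathbf s_k,\mathbf t_k)=z_k$.

For letters $\sigma,\rho\in\{\mathbf s,\mathbf t\}$ and indices $i,j$, choose a set $I(\sigma_i,\rho_j)$ such that
$$f(\sigma_i,\rho_j)=\bigwedge_{k\in I(\sigma_i,\rho_j)}z_k .$$
Colour a set $\{n_1<n_2<n_3\}$ by the truth values of the $4\cdot27$ statements $n_{c}\in I(\sigma_{n_{c'}},\rho_{n_{c''}})$, where $c,c',c''\in\{1,2,3\}$. Take a monochromatic set of size $2m+3$, and let $H$ consist of its first $2m+1$ elements.

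For $i,j,k\in H$, whether $k\in I(\sigma_i,\rho_j)$ depends only on $\sigma$, $\rho$ and the order type of $(i,j,k)$. When some of these indices coincide, this follows by completing them to a 3-subset with the two discarded elements. Renumber so that $H=\{1,\dots,2m+1\}$.

Given $a_1,\dots,a_m$, consider the attribute $b\in L^N$ defined by
$$b_{2i}=a_i\ \ (1\le i\le m),\qquad b_k=\omega\ \text{ for odd }k\in H,\qquad b_k=1\ \text{ for }k\notin H .$$
Put $s_i=\mathbf s_{2i}[b]$ and $t_i=\mathbf t_{2i}[b]$. Then $f(s_i,t_i)=a_i$.

For $i\le j$, the comparison of $\sigma_{2i}[b]$ with $\rho_{2j}[b]$ is the meet of the $b_k$ over $I(\sigma_{2i},\rho_{2j})\cap H$. This set is a union of pieces. The possible pieces are $\{2i\}$, $\{2j\}$, the part of $H$ below $2i$, the part above $2j$, and, if $i<j$, the part strictly between them. Which pieces occur depends only on $\sigma$, $\rho$ and whether $i=j$.

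Each of the three intervals contains an odd index, and every $b_k$ is at least $\omega$. So the comparison is $\omega$ if an interval occurs. Otherwise it is $1$, $a_i$, $a_j$ or $a_i\wedge a_j$. The resulting law does not depend on the list, so it works for $m$.

There are finitely many laws, so one of them works for infinitely many $m$. Appending copies of $1$ to a list does not change $\omega$. Hence this law works for every $m$. ∎

*Proof of Theorem 4.* We start with the if part. Let $L_\Sigma=\{z_1,\dots,z_m\}$ with $z_m=1$. For each attribute $A$, realize the template on the list $z_1[A],\dots,z_m[A]$. Assemble the values that have the same name into a tuple, and let $r$ be the resulting relation.

Each comparison is given by the same term on all attributes. It is therefore a meet of some of the $z_i$, and $L_r\subseteq L_\Sigma$. Moreover, each $z_i$ with $i<m$ lies in $f(r)$. It is $f(s_i,s_m)$ in a comb or a star, $f(s_i,t)$ in a fan, and $f(s_i,t_i)$ in a ladder. Thus $L_r=L_\Sigma$.

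For the only if part, take the law of Lemma 7. We distinguish three cases.

1. The term for $f(s_i,s_j)$ is $a_i$, $a_j$ or $a_i\wedge a_j$. Then the values $s_i$ give, respectively, a comb, a comb after reversing the list, or a star. The same applies to $f(t_i,t_j)$. From now on, both of these terms are in $\{1,\omega\}$.
2. The term for $f(s_i,t_j)$ is $a_i$, $a_j$ or $a_i\wedge a_j$. If it is $a_i$ or $a_i\wedge a_j$, append $a_{m+1}=1$ to the list. Then $s_1,\dots,s_m$ and $t=t_{m+1}$ form a fan. If it is $a_j$, prepend $a_0=1$ instead. Then $t_1,\dots,t_m$ and $t=s_0$ form a fan. In both situations, $f(t,t)$ is given by a fixed term in $\{1,\omega\}$. The term for $f(t_i,s_j)$ is handled by exchanging the letters.
3. All four terms are in $\{1,\omega\}$. Then the law is a ladder. ∎

### 5.2 Finite domains and distance thresholds

Most templates are easy to exclude in concrete cases. An *$a$-clique* is a sequence of values in which any two entries at different positions compare to $a$.

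**Lemma 8.** *Suppose that $a$-cliques have bounded length for some $a\neq1$. Then every template realized by $K$ is a fan with $\kappa=1$ or a ladder with $\kappa=\kappa'=1$.*

*Proof.* On the constant list $a,\dots,a$, every other template contains an $a$-clique of length $m$. ∎

**Example 4.** Consider the triglyceride comparability in the running example of [NPV]. No three values are pairwise *distributed*, so Lemma 8 applies. Two values that compare to the top compare identically with every third value. Hence $f(s_i,t)$ in the fan, or $f(s_i,t_i)$ in the ladder, cannot depend on $i$. So some set of abstract FDs over this reflexive comparability has no Armstrong relation.

**Corollary 1.** *Let $K$ be reflexive and let $D$ be finite. Then $K$ has Armstrong relations if and only if there are $t\in D$ and $U\subseteq D$ such that $f(p,q)=1$ for all $p,q\in U$ and $\{f(p,t)\mid p\in U\}=L$.*

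*Proof.* Such $t$ and $U$ realize the fan whose parameters are all $1$.

Conversely, the entries of a $0$-clique are distinct, so Lemma 8 applies. Suppose that a ladder is realized. Take a list with $|D|+1$ copies each of $1$ and $0$, so that $\omega=0$. There are $i<j$ with $a_i=a_j=1$ and $t_i=t_j$, which gives $\lambda=f(s_i,t_i)=1$. The same argument on the copies of $0$ gives $\lambda=0$, a contradiction. So a fan with $\kappa=1$ is realized. On a list of all the elements of $L$, it provides $t$ and $U=\{s_1,\dots,s_m\}$. ∎

Now let $D$ be a nonzero finite-dimensional real normed space, and let $0\le\theta_1<\dots<\theta_k$ with $k\ge1$. The *threshold comparability* takes values in the chain $0=c_0<\dots<c_k=1$. It returns $c_n$ on $(p,q)$, where $n$ is the number of thresholds $\theta_i$ with $\|p-q\|\le\theta_i$.

**Corollary 2.** *The threshold comparability has Armstrong relations if and only if $\theta_k<2\theta_1$, or $\theta_1=0$ and $k\le2$.*

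*Proof.* Suppose that $\theta_k<2\theta_1$. Let $t$ be the origin, and let $U$ be the segment of a ray on which the norm runs from $\theta_1$ to $2\theta_1$. Points of $U$ compare to $1$ with each other, and their comparisons with $t$ cover $L$. So a fan is realized.

Suppose that $\theta_1=0$ and $k\le2$. We realize the ladder with $\kappa=\kappa'=\lambda=\lambda'=\omega$ and $\delta=\delta'=1$.

- If $\omega=1$, take all values equal.
- If $\omega=0$, choose pairs with $f(s_i,t_i)=a_i$ and translate them far apart.
- Otherwise $k=2$ and $\omega=c_1$. Choose points in a segment of length $\theta_2$, all distinct except that $s_i=t_i$ when $a_i=1$.

Finally, suppose that neither condition holds. Then $k\ge2$ and $\theta_{k-1}>0$. Distances in a $c_1$-clique lie in $(\theta_{k-1},\theta_k]$. Balls are compact, so such cliques have bounded length, and Lemma 8 applies.

A fan with $\kappa=1$, on the list $1,0$, would give
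$$\theta_k<\|s_2-t\|\le\|s_2-s_1\|+\|s_1-t\|\le2\theta_1,$$
which we have excluded.

Consider a ladder with $\kappa'=1$, on a list with $n$ copies each of $1$ and $0$. The $t_i$ lie in a ball of radius $\theta_1$. For large $n$, each of the two groups contains indices $i<j$ with $\|t_i-t_j\|<\theta_k-\theta_1$. In the group of $1$s, this gives $\|s_i-t_j\|<\theta_k$, so $\lambda\ne0$. In the group of $0$s, it gives $\|s_i-t_j\|>\theta_1$, so $\lambda\neq1$. But $\lambda\in\{1,\omega\}=\{1,0\}$, a contradiction. ∎

**Example 5 (Continued).** Both $K_{2,3}$ and $K_{2,4}$ are reflexive, hence complete. By Corollary 2, only the first has Armstrong relations. Neither $K_{\rm mark}$ nor $K_{\rm sql}$ has them, since they are incomplete. This completes Table 1.

## 6 Related work

The closest work is [NPV], which builds on Day's lattice implications [Day92]. Theorem 2 replaces its sufficient condition for completeness by an exact one, and the if part of our proof is its two-tuple argument. Vilmin et al. [VFPS23] study how properties of binary predicates affect the complexity of the $g_3$-error. Their problem takes a relation as input, whereas ours quantify over all relations.

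Baudinet, Chomicki and Wolper [BCW99] study dependencies over interpreted domains. They reduce implication to a bounded number of tuples, as in Lemma 1, and obtain complexity results for particular classes of constraints. Differential dependencies [SC11] constrain distances, and graded dependencies [BV14] use similarities with values in a residuated lattice. FDs under specific semantics for nulls are studied in [HL12, BL15]. Our hardness result for SQL concerns the more expressive abstract FDs, which can mention *unknown* explicitly. None of these works classifies all fixed comparison functions.

The general CSP dichotomy [Bul17, Zhu20] makes some dichotomy plausible here. It does not apply directly, since abstract FDs have unbounded arity and exactly one of them is negated. The point of Theorem 3 is that the boundary is explicit. The scheme $T^m$ is a version of the indicator construction [JCG97], and the choice of $\varepsilon$ is the usual passage to a core [BJK05].

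For ordinary equality, the star and the ladder with $\kappa=\kappa'=\lambda=\lambda'=\omega$ correspond to classical constructions of Armstrong relations [BDFS84, MR86]. Lemma 7 is a canonization argument in the tradition of Erdős and Rado [ER50]. The choices of $\lambda,\lambda'$ parallel the matchings, co-matchings and half-graphs that are unavoidable in large matrices [DOOV96].

## 7 Conclusion

We have determined which fixed comparabilities give complete Armstrong axioms and which give Armstrong relations, and we have found the complexity of implication for each. The guarantees are nested, and Table 1 shows that they are distinct, assuming P $\ne$ NP for the last separation. Reflexivity is not necessary for completeness and not sufficient for Armstrong relations.

Two questions remain for incomplete comparabilities. Which of them can be axiomatized by additional rules with a bounded number of premises? And which always admit a relation that satisfies exactly the semantic consequences of $\Sigma$? Theorem 4 answers the second question only for complete comparabilities.

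## A Proofs of Sections 3 and 4

*Proof of Proposition 1.* An attribute carrying $K$ can be read as $n$ attributes carrying $K_1,\dots,K_n$. So every scheme over $K$ is a mixed scheme.

Conversely, a mixed scheme becomes a scheme over $K$ after adding $n-1$ new attributes for each old one. Extend abstract FDs by $0$ on the new attributes. The closure on the old attributes is unchanged, and so is derivability. Every relation can be extended to the new attributes, and a relation satisfies an extended abstract FD exactly when its projection satisfies the original one. Hence implication is unchanged, and Armstrong relations project to Armstrong relations. This proves items 1 and 2.

The set $T$ of $K$ is the product of those of the $K_i$. The same holds for $S$, because repetitions let us use equally many generators in each component. Patterns and templates are thus checked componentwise, which proves item 3. ∎

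*Proof of Proposition 2.* The table gives seven comparabilities by the rows of their symmetric matrices. The lattice is $0<1$ for the first three and $0<u<1$ for the others. A pair $(d,z)$ is written $dz$. The last column follows by testing Definition 2 on the listed pairs.

| | Matrix | $S$ | Patterns followed |
|---|---|---|---|
| $K_1$ | 01, 11 | 11, 01, 00 | $P_2$ |
| $K_2$ | 10, 01 | 11, 10 | $P_1,P_3,P_4$ |
| $K_3$ | 01, 10 | 01, 00 | $P_4,P_6$ |
| $K_4$ | 10uu, 010u, u01u, uuuu | 11, 1u, 10, uu, u0 | $P_1$ |
| $K_5$ | 10u, 010, u0u | 11, 10, uu, u0 | $P_3$ |
| $K_6$ | 10u0, 01u0, uuu0, 0000 | 11, 10, uu, u0, 00 | $P_2,P_5,P_6$ |
| $K_7$ | 11u, 110, u00 | 11, 0u, 00 | $P_3,P_5$ |

By Proposition 1, the comparabilities
$$K_4,\quad K_1,\quad K_5,\quad K_2\times K_3,\quad K_6\times K_7,\quad K_3\times K_6$$
follow only $P_1,\dots,P_6$, respectively, among the six patterns.

Finally, $K_1$ (Boolean disjunction) and $K_2$ (equality) are both complete by Theorem 2. They have no pattern in common. By Proposition 1 and Theorem 3, implication is coNP-complete on the schemes that mix them. ∎
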